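\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{On block preconditioners with real eigenvalues and their inner products}
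\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diagonalizable matrix with real eigenvalues admits an optimal three-term recurrence in some inner product. In general this inner product is built from the eigenvectors, and usable ones, such as that of Bramble and Pasciak, have been found case by case. We prove a general existence theorem for usable forms. Consider a fixed formula that applies a preconditioned matrix $T$ through products and solves with blocks. Let the blocks range over a class that is open and connected in each dimension, and closed under direct sums and orthogonal changes of basis. Under an irreducibility condition on the characteristic polynomial, $T$ has real eigenvalues throughout the class if and only if it is selfadjoint in a positive semi-definite form with two properties. The form is a fixed linear combination of Euclidean inner products of vectors that the formula itself generates, and its null space is annihilated by a fixed real-rooted polynomial in $T$. In exact arithmetic this yields a minimal residual method with three-term recurrences and one evaluation of the formula per step. Its convergence is governed by the eigenvalues, up to a factor that depends on norms but not on the dimension. Without irreducibility, real eigenvalues are characterized by a finite chain of such forms.
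\end{abstract}

\section{Introduction}

A saddle point matrix and its Bramble--Pasciak-type preconditioners have the form
\begin{equation}\label{eq:bp}
\cS=\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix},\qquad
\cP_{\alpha,\beta}=\begin{bmatrix}A_0&0\\ \alpha B&\beta S_0\end{bmatrix},
\end{equation}
where $A,A_0\in\R^{n\times n}$ and $C,S_0\in\R^{m\times m}$ are symmetric, and $\alpha,\beta\in\R$ with $\beta\neq0$. The matrix $\cS_{\alpha,\beta}=\cP_{\alpha,\beta}^{-1}\cS$ is usually nonsymmetric, but it is selfadjoint with respect to
\[
\cH_{\alpha,\beta}=\diag\big(\beta^{-1}(A_0-\alpha A),\,S_0\big).
\]
When $\cH_{\alpha,\beta}\succ0$, one can therefore run MINRES~\cite{PS} in this inner product. The idea goes back to Bramble and Pasciak~\cite{BP}. Further pairs of preconditioners and inner products were constructed in, e.g., \cite{BS,Krz,LP,PW,SZ,SW}, each by an algebraic identity adapted to the case at hand.

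The Faber--Manteuffel theorem~\cite{FM,LS} says when an inner product with an optimal three-term recurrence \emph{exists}: essentially, the matrix must be diagonalizable with collinear eigenvalues. The inner product it supplies requires an eigenvector basis. Greif, Liesen and Ramme~\cite{GLR} recently met the resulting gap in a concrete case. Extending a result of Cao~\cite{Cao}, they showed that their BP$^-$ matrix $\cS_{1,1}$ is diagonalizable with real eigenvalues for all $A,A_0,S_0\succ0$ and $C\succeq0$, although $\cH_{1,1}$ may be indefinite. They remarked that no easy construction of a suitable inner product was apparent.

The goal of this paper is to close this gap for block preconditioners in general. Eigenvalue theorems for such preconditioners concern one formula and a whole class of blocks of all sizes. We show that this uniformity is itself enough to produce a usable form. The class must be open and connected in each dimension, and closed under direct sums and orthogonal changes of basis. The formula may contain any finite number of products, rectangular blocks, exact or inexact solves, and Schur complements. For irreducible formulas we obtain the following (Theorem~\ref{thm:main} and Corollary~\ref{cor:alg}).
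\begin{itemize}
\item If the eigenvalues are real throughout the class, then one positive semi-definite form symmetrizes every member. It is definite unless an eigenvalue lies in a fixed finite set.
\item The form is evaluated from the intermediate vectors of the formula. In particular, a preconditioner given only through its inverse never has to be applied forwards.
\item The eigenvalues bound the Euclidean residual, up to a fixed number of extra steps and a factor that is polynomial in certain norms. No eigenvector condition number appears. For an individual nonnormal matrix, the eigenvalues alone do not control convergence~\cite{GPS}.
\end{itemize}
Theorem~\ref{thm:chain} characterizes real eigenvalues without assuming irreducibility. Section~\ref{sec:examples} shows that a single form may then not exist, and that semi-definiteness is unavoidable even in the irreducible case.

The proof uses two results on determinants of linear matrix pencils, due to Klep and Vol\v ci\v c~\cite{KV} and to Helton, Klep and Vol\v ci\v c~\cite{HKV}. The closest earlier results that we know concern scalar expressions in square matrices. Vol\v ci\v c~\cite{Vol} showed that two noncommutative polynomials with the same eigenvalues on all matrix tuples are intertwined by a nonzero polynomial. For a polynomial and its adjoint this gives a symmetrizer, but no information on its sign. Garbe and Wei~\cite{GW} study real and nonnegative spectra of single words. Our treatment of the sign rests on Krein's classical observation that colliding eigenvalues of opposite sign characteristic can leave the real axis; see~\cite{GLRod}. Definitizing polynomials for a single operator are also classical~\cite{Lan}. What has to be shown here is that one finite expression works for a whole class.

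Section~\ref{sec:main} introduces block formulas and states the results. Section~\ref{sec:analysis} contains the spectral analysis and the proofs of the two main theorems. Section~\ref{sec:examples} discusses examples, among them BP$^-$, and Section~\ref{sec:conclusion} gives concluding remarks.

\section{Block formulas and their inner products}\label{sec:main}

Fix finitely many \emph{types} $1,\dots,s$ and finitely many \emph{symbols} $e$, each with a row type and a column type. Every symbol has a transpose $e^*$ with the two types interchanged. We have $e^{**}=e$, and $e^*=e$ is allowed. \emph{Data} of size $\bn=(n_1,\dots,n_s)$, with all $n_i\ge1$, are real matrices $X=(X_e)$ with $X_{e^*}=X_e^T$, where $X_e$ is $n_i\times n_j$ if $e$ has row type $i$ and column type $j$. In \eqref{eq:bp} there are two types, and the symbols are $A,A_0,C,S_0,B,B^T$.

\begin{definition}
A \emph{problem class} is a nonempty set $\cD$ of data that is closed under direct sums and under orthogonal changes of basis in the spaces $\R^{n_i}$, and whose members of any given size form an open connected set (possibly empty).
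\end{definition}

Conditions such as $A\succ A_0\succ0$, $\|B\|_2<1$, or ``$n>m$ and $B$ has full rank'' define problem classes.

\begin{definition}
A \emph{block formula} on $\cD$ has finitely many vector variables $z=(z_1,z_2,\dots)$, each of a given type. The first few form the input $v=Ez$, where $E=[I\ \ 0]$. The variables are subject to finitely many equations. Each equation is either a linear relation with fixed complex coefficients between variables of one type, or a \emph{product equation} $z_j=X_ez_i$. The output $Oz$ has the same block types as $v$, and its blocks are fixed linear combinations of variables of the matching type.

Write the equations as $[U_1(X)\ \ U_2(X)]z=0$, where $U_1$ acts on $v$. We require $U_2(X)$ to be square and nonsingular for all $X\in\cD$, and set
\[
Z=\begin{bmatrix}I\\-U_2^{-1}U_1\end{bmatrix},\qquad T=T(X)=OZ .
\]
We call $Zv$ the \emph{record} of $v$. To \emph{evaluate} the formula means to compute a record.
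\end{definition}

A solve $w=A^{-1}u$ is the product equation $u=Aw$. Hence any matrix built from the blocks by finitely many sums, products and inverses of block matrices is given by a block formula. If a procedure uses only products and solves with single blocks, evaluating it means running it and keeping the intermediate vectors. A solve with a compound matrix such as $A+B^TB$ must be followed by one product with that matrix to complete the record.

\begin{definition}
A \emph{record form} is an expression
\begin{equation}\label{eq:record}
\langle v,w\rangle_*=\sum_{i,l=0}^{\ell}(ZT^lw)^H\,G_{il}\,(ZT^iv),
\end{equation}
where each block of $G_{il}$ is a multiple of the identity, and is zero between variables of different types. Neither $\ell$ nor these multiples may depend on $X$ or its size.
\end{definition}

\begin{definition}
Regard $\det(\lambda I-T(X))$ as a rational function of $\lambda$ and of the entries of unconstrained complex matrices $X_e$, ignoring the relations $X_{e^*}=X_e^T$. The formula is \emph{irreducible} if the following holds for every size $\bn$ occurring in $\cD$ and infinitely many $N$: at size $N\bn$, the numerator has at most one irreducible factor, counted with multiplicity, that involves both $\lambda$ and $X$.
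\end{definition}

Thus constant eigenvalues are allowed, but the remaining ones must not split into separate families. We measure the data by
\[
\kappa=\kappa(X)=2+\max_e\|X_e\|_2+\|U_2(X)^{-1}\|_2 .
\]

\begin{theorem}\label{thm:main}
Let $T$ be given by an irreducible block formula on a problem class $\cD$. Then the following are equivalent:
\begin{enumerate}[(i)]
\item $T(X)$ has only real eigenvalues for every $X\in\cD$.
\item There are a record form and a nonzero polynomial $q$ with only real zeros such that, for every $X\in\cD$, the form is Hermitian positive semi-definite, $\langle Tv,w\rangle_*=\langle v,Tw\rangle_*$ for all $v,w$, and $\langle v,v\rangle_*=0$ implies $q(T)v=0$.
\end{enumerate}
In this case the form can be chosen so that, for a nonzero real polynomial $p$ and a constant $\gamma$,
\begin{equation}\label{eq:norms}
\kappa^{-\gamma}\|p(T)v\|_2\le\|v\|_*\le\kappa^{\gamma}\|v\|_2
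\qquad\text{for all }X\in\cD\text{ and all }v,
\end{equation}
where $\|v\|_*=\langle v,v\rangle_*^{1/2}$. If the formula has real coefficients, the form can be chosen real.
\end{theorem}

Semi-definiteness, selfadjointness and \eqref{eq:norms} pass by continuity to boundary points of $\cD$ at which $U_2$ is nonsingular. This covers assumptions such as $C\succeq0$.

\begin{theorem}\label{thm:chain}
Let $T$ be given by any block formula on a problem class $\cD$. Then $T(X)$ has only real eigenvalues for every $X\in\cD$ if and only if there are record forms $\langle\cdot,\cdot\rangle_1,\dots,\langle\cdot,\cdot\rangle_r$ and a nonzero polynomial $q$ with only real zeros that have the following property. For every $X\in\cD$ there are $T$-invariant subspaces $V_0\supseteq V_1\supseteq\dots\supseteq V_r$ such that
\begin{enumerate}[(a)]
\item $V_0$ is the whole space and $q(T)V_r=\{0\}$;
\item on $V_{j-1}$, the form $\langle\cdot,\cdot\rangle_j$ is Hermitian positive semi-definite with null space $V_j$, and $T$ is selfadjoint with respect to it.
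\end{enumerate}
\end{theorem}

The sufficiency of these conditions is immediate. An eigenvector either lies in $V_r$, and then its eigenvalue is a zero of $q$, or it lies in some $V_{j-1}\setminus V_j$, and then its eigenvalue is a real Rayleigh quotient. The converse is proved in Section~\ref{sec:analysis}.

The next result needs only collinear eigenvalues, which is part of the Faber--Manteuffel condition.

\begin{corollary}\label{cor:alg}
Let $T$ be given by an irreducible block formula on a problem class $\cD$, and suppose that each $T(X)$, $X\in\cD$, has collinear eigenvalues. Then there is a positive semi-definite record form for which the following holds in exact arithmetic, for every $X\in\cD$ with $T$ nonsingular. Let $r_0=b-Tx_0$.
\begin{enumerate}[(i)]
\item Iterates $x_k$ minimizing $\|b-Tx\|_*$ over $x_0+\operatorname{span}\{r_0,\dots,T^{k-1}r_0\}$ can be computed by three-term recurrences. This takes $k+O(1)$ evaluations of the formula, $O(1)$ vector operations per step, and storage for $O(1)$ vectors.
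\item With $O(1)$ further evaluations one obtains from $x_k$ a vector $\wt x_k$ such that
\[
\|b-T\wt x_k\|_2\le\big(\kappa+\|T^{-1}\|_2\big)^{\gamma'}
\min_{\substack{\deg\phi\le k\\ \phi(0)=1}}\ \max_{\lambda\in\sigma(T)}|\phi(\lambda)|\ \|r_0\|_2 .
\]
\end{enumerate}
The constant $\gamma'$ and the $O(1)$ terms depend only on the formula and on $\cD$.
\end{corollary}

\begin{proof}
Any three eigenvalues that occur in the class occur together in one direct sum. Hence all of them lie on one line, and $T'=c_1T+c_2I$ has real eigenvalues for fixed constants $c_1\ne0$ and $c_2$. Apply Theorem~\ref{thm:main} to $T'$. Its record forms are record forms of $T$.

On the quotient by the null space, the form is an inner product, $T'$ is selfadjoint, and $T$ is normal and nonsingular. So the Lanczos process for $T'$ and the corresponding shifted MINRES method apply. If a new Lanczos vector has seminorm zero, the minimal residual seminorm is zero.

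Store with each Lanczos vector $v$ the list $(Zv,ZTv,\dots,ZT^\ell v)$. By \eqref{eq:record}, these lists give all inner products. They depend linearly on $v$, so they obey the Lanczos recurrence. The list of $Tv$ is obtained from that of $v$ by a shift and one evaluation at $T^{\ell+1}v=OZT^\ell v$. This proves (i).

Write $p(T')=c\,T^{\nu}p_1(T)$ with $c\neq0$ and $p_1(0)=1$. Put $r_k=b-Tx_k$ and $\wt x_k=x_k+\psi(T)r_k$, where $\psi(\lambda)=(1-p_1(\lambda))/\lambda$. Then
\[
b-T\wt x_k=p_1(T)r_k=c^{-1}T^{-\nu}p(T')r_k .
\]
Now (ii) follows from \eqref{eq:norms} and the usual MINRES bound on the quotient.
\end{proof}

\section{Spectral analysis of block formulas}\label{sec:analysis}

Throughout this section $T(X)$ has real eigenvalues for all $X\in\cD$. We first split a linearization of $T$ into irreducible pencils. We then make each relevant pencil Hermitian, with positive sign characteristic. Finally, we convert its divided difference into a record form.

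\subsection{Reduction to irreducible pencils}\label{sec:reduction}

Choose $X^{(1)},\dots,X^{(t)}\in\cD$ whose sizes $\bn^{(i)}$ span the same rational vector space as all sizes in $\cD$. Let $X^0$ be their direct sum, and let $\bn^0$ be its size. If $X\in\cD$ has size $\bn$, then $c_0\bn=\sum_ic_i\bn^{(i)}$ for integers $c_0\ge1$ and $c_i$. For every $N\geq\max_i c_i$, the direct sum
\begin{equation}\label{eq:pad}
X^{\oplus c_0}\oplus\bigoplus_i\big(X^{(i)}\big)^{\oplus(N-c_i)}
\end{equation}
lies in $\cD$ and has size $N\bn^0$. We can therefore concentrate on the sizes $N\bn^0$ with $N$ large.

For complex matrices of such a size, partition $X_e-X_e^0\otimes I_N$ into $N\times N$ blocks $Y_k$, indexed by $k=(e,a,b)$. Put $k^*=(e^*,b,a)$, and call $Y=(Y_k)$ \emph{Hermitian} if $Y_{k^*}=Y_k^H$ for all $k$. The Hermitian tuples form a real vector space whose complexification is the space of all tuples. So a nonzero polynomial in $Y$ cannot vanish on a nonempty open set of Hermitian tuples.

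The realification of complex data $X'+iX''$ consists of the matrices $\left[\begin{smallmatrix}X_e'&-X_e''\\X_e''&X_e'\end{smallmatrix}\right]$. Consider the Hermitian $Y$ for which the realification of $X$ lies in $\cD$, and let $\Omega_N$ be the connected component of this open set that contains $Y=0$. The realification is unitarily equivalent to $X\oplus\overline X$. Hence on $\Omega_N$ the formula is defined and $T$ has real eigenvalues. By connectedness, $\Omega_N$ contains all members of $\cD$ of size $N\bn^0$, and $\Omega_N\oplus\Omega_{N'}\subseteq\Omega_{N+N'}$.

Partition $O=[O_1\ \ O_2]$ in the same way as the equations, and define
\[
L(\lambda,Y)=\begin{bmatrix}\lambda I-O_1&-O_2\\U_1&U_2\end{bmatrix}
=L_0(\lambda)\otimes I_N-\sum_kM_k\otimes Y_k .
\]
Here $L_0$ is the pencil for $X^0$, and the $M_k$ are constant. From now on we omit factors ``$\otimes I_N$''. Block elimination gives
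\begin{equation}\label{eq:Linv}
\det L=\det U_2\,\det(\lambda I-T),\qquad
L^{-1}=Z(\lambda I-T)^{-1}\begin{bmatrix}I&O_2U_2^{-1}\end{bmatrix}+\diag(0,U_2^{-1}).
\end{equation}

Let $\K=\C(\lambda)$. For a tuple $K=(K_k)$ of square matrices put $L_K=I-\sum_kK_k\otimes Y_k$. Appending zero blocks to $Y$ does not change $\det L_K$. Take a composition series of the tuple $(L_0^{-1}M_k)$ over $\K$. It gives a nonsingular matrix $P$ over $\K$, with block rows $P_1,\dots,P_d$, such that
\[
\wt L=PL_0^{-1}LP^{-1}
\]
is block lower triangular. Its diagonal blocks are $L_j=L_{K^{(j)}}$, where $K^{(j)}$ has no nontrivial invariant subspace over $\K$. We call the block $j$ \emph{moving} if $\det L_j$ depends on $\lambda$ for some $N$, and hence for all larger $N$. Otherwise we call it \emph{inert}.

We write $M^\sharp(\lambda)=M(\overline\lambda)^H$, and a prime denotes the derivative in $\lambda$. The letter $F$ denotes a finite subset of $\C$ that is closed under conjugation and independent of $N$ and $Y$. It contains the poles of all fixed rational matrices in use, such as $L_0^{-1}$, $P$ and $P^{-1}$, and it will be enlarged finitely many times. For $Y\in\Omega_N$, the zeros of $\det L_j(\cdot,Y)$ outside $F$ are eigenvalues of $T$, so they are real and finite in number. In particular, the determinant of an inert block does not vanish on $\Omega_N$.

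Call a tuple \emph{full} if its nonempty words span the whole matrix algebra. We use the following known results.

\begin{theorem}[{\cite[Theorem~3.4]{HKV}, \cite[Theorem~3.11]{KV}}]\label{thm:cited}
Let $K$ and $\wt K$ be full tuples over an algebraically closed field of characteristic zero.
\begin{enumerate}[(a)]
\item For all large $N$, $\det L_K$ is an irreducible polynomial in the entries of the $Y_k$.
\item If $\det L_K$ and $\det L_{\wt K}$ have the same zeros for all $N$, then $K$ and $\wt K$ are simultaneously similar.
\end{enumerate}
\end{theorem}

By appending zero blocks, (b) shows that nonsimilar full tuples have different determinants for all large $N$.

\begin{lemma}\label{lem:irr}
Let $K\ne0$ be a tuple over $\K$ without nontrivial invariant subspaces, and let $\E$ be its commutant. Then $\E$ is a field, and the nonempty words in $K$ span the commutant of $\E$. Over the algebraic closure $\overline\K$, the tuple is a direct sum of pairwise nonsimilar full tuples. For all large $N$,
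\[
\det L_K=\chi(\lambda,Y)/\chi(\lambda,0)
\]
with an irreducible polynomial $\chi\in\C[\lambda,Y]$ that involves $Y$.
\end{lemma}

\begin{proof}
By Schur's lemma, $\E$ is a division algebra of finite dimension over $\K$. By Tsen's theorem every such algebra is commutative; see \cite[Section~6.2]{GS}. By the density theorem, the unital algebra generated by $K$ is the commutant of $\E$. This algebra is simple, and the nonempty words span a nonzero ideal, hence all of it.

Write $\E=\K(\Theta)$. Over $\overline\K$ the matrix $\Theta$ is diagonalizable, and its commutant is the product of the full matrix algebras of its eigenspaces. This gives the decomposition. By Theorem~\ref{thm:cited}, for large $N$ the summands have distinct irreducible determinants with constant term $1$. The Galois group permutes them transitively, so their product is irreducible over $\K$. Gauss's lemma gives $\chi$.
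\end{proof}

Each moving block thus contributes to the numerator of $\det(\lambda I-T)$ an irreducible factor that involves both $\lambda$ and $Y$. Hence \emph{an irreducible formula has at most one moving block}.

\subsection{The signs of the eigenvalues}

\begin{proposition}\label{prop:sign}
Let $K$ be as in Lemma~\ref{lem:irr}. Suppose that $\det L_K$ depends on $\lambda$ for some $N$, and that for all $N$ and $Y\in\Omega_N$ its zeros outside $F$ are real.
\begin{enumerate}[(a)]
\item There is a nonsingular $J=J^\sharp$ over $\K$ with $JK_k=K_{k^*}^\sharp J$ for all $k$. Thus $JL_K=(JL_K)^\sharp$ for Hermitian $Y$.
\item For any such $J$ there is a nonzero $\pi\in\E$ such that $J\pi$ also satisfies (a), and $\wh L=J\pi L_K$ has the following property after enlarging $F$. For all large $N$ and all $Y$ in a dense open subset of $\Omega_N$, every zero $c\notin F$ of $\det L_K(\cdot,Y)$ is simple, and a null vector $u\neq0$ of $\wh L(c,Y)$ satisfies $u^H\wh L'(c,Y)u>0$.
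\end{enumerate}
\end{proposition}

\begin{proof}
For large $N$, the irreducible polynomial $\chi$ involves both $\lambda$ and $Y$. It is therefore coprime to $\partial_\lambda\chi$, to some partial derivative with respect to $Y$, and to each $\lambda-c$. Taking resultants in $\lambda$ shows that the following holds for $Y$ outside the zero set of a nonzero polynomial: $\chi(\cdot,Y)$ has full degree, and its zeros are simple, lie outside $F$, and satisfy $\nabla_Y\chi\ne0$. We call such $Y$ \emph{generic}.

(a) Put $K^\dagger_k=K_{k^*}^\sharp$, so that $L_{K^\dagger}=L_K^\sharp$ for Hermitian $Y$. Let $\chi^\dagger$ be the polynomial of Lemma~\ref{lem:irr} for $K^\dagger$. For generic $Y\in\Omega_N$ the zeros of $\chi(\cdot,Y)$ are real, so they are also zeros of $\chi^\dagger(\cdot,Y)$. The resultant of these two irreducible polynomials vanishes identically. Hence they are proportional, and $\det L_K=\det L_{K^\dagger}$ for all large $N$.

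By Theorem~\ref{thm:cited}, $K$ and $K^\dagger$ have similar summands over $\overline\K$. So the linear equations $JK_k=K_k^\dagger J$ have a nonzero solution over $\overline\K$, and hence over $\K$. If $J$ is a solution, so is $J^\sharp$. One of $J+J^\sharp$ and $i(J-J^\sharp)$ is nonzero, and it is nonsingular by Schur's lemma.

(b) The map $\Theta\mapsto J^{-1}\Theta^\sharp J$ is an involution of $\E$ that fixes $\lambda$ and conjugates constants. Its fixed field is $\E_0=\R(\lambda)(\Theta)$ for some $\Theta$ with $J\Theta=\Theta^\sharp J$, and $\E=\K(\Theta)$. Let $\mathfrak m(\lambda,\omega)$ be the minimal polynomial of $\Theta$ over $\R(\lambda)$.

Enlarge $F$ so that for $\lambda\notin F$ the matrix $J(\lambda)$ is nonsingular, $\mathfrak m(\lambda,\cdot)$ has simple roots, and the nonempty words in $K(\lambda)$ span the commutant of $\Theta(\lambda)$. The last condition holds over $\K$, and it concerns ranks of rational matrices, so it fails at only finitely many points. Then $K(\lambda)$ restricts to a full tuple on each eigenspace of $\Theta(\lambda)$.

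Fix a component $\cI$ of $\R\setminus F$ and a real analytic branch $\omega(\lambda)$ of roots of $\mathfrak m$ on $\cI$. There are finitely many such pairs. Let $f(\lambda,Y)$ be the determinant of $L_K$ restricted to the corresponding eigenspace, tensored with $\C^N$. It is analytic in $\lambda$ near $\cI$ and polynomial in $Y$, and $f(\lambda,0)=1$. For each fixed $\lambda\in\cI$, it is irreducible in $Y$ for all large $N$, by Theorem~\ref{thm:cited}(a).

Locally choose an analytic basis $Q(\lambda)$ of the eigenspace, and put
\[
\Lambda(\lambda,Y)=Q^\sharp JL_KQ=\Lambda_0(\lambda)-\sum_k\Lambda_k(\lambda)\otimes Y_k .
\]
For real $\lambda$, the matrix $\Theta(\lambda)$ is diagonalizable and selfadjoint with respect to $J(\lambda)$, and $\omega(\lambda)$ is real. Hence $\Lambda_0$ is nonsingular, and $\det\Lambda=(\det\Lambda_0)^Nf$. Moreover, $\Lambda$ is Hermitian and $f$ is real for real $\lambda$ and Hermitian $Y$.

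\medskip\noindent\emph{Step 1: Regular zeros have a sign.}
Call $(c,Y)\in\cI\times\Omega_N$ a \emph{regular zero} if $f(c,Y)=0$ and $\nabla_Yf(c,Y)\ne0$. Then $\adj\Lambda(c,Y)\neq0$, so it is a nonzero multiple of $uu^H$, where $u$ spans the null space.

Choose a Hermitian direction $D$ in which the derivative of $f$ is nonzero. Solve $f(\lambda,Y+tD)=0$ for an analytic function $t=t(\lambda)$ with $t(c)=0$. If $t'(c)=0$, this function takes arbitrarily small real values at nonreal points near $c$, contrary to the hypothesis. Hence $\partial_\lambda f(c,Y)\ne0$, which means that
\[
\tau=u^H\Lambda'(c,Y)u=(Qu)^H(JL_K)'(Qu)\neq0 .
\]
The sign of $\tau$ is the \emph{sign} of the regular zero. It is locally constant among regular zeros. Appending zero blocks to $Y$ preserves regular zeros and their signs.

Let $\Sigma_\pm\subseteq\cI$ be the set of $c$ that belong to a regular zero of sign $\pm$, for some $N$. Since $t(\lambda)$ is real for real $\lambda$, both sets are open.

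\medskip\noindent\emph{Step 2: The sets $\Sigma_+$ and $\Sigma_-$ are disjoint.}
Suppose that $(c,Y^1)$ and $(c,Y^2)$ are regular zeros with null vectors $u_1,u_2$ and $\tau_1\tau_2<0$. We may take both in the same $\Omega_N$, with $N$ so large that $f(c,\cdot)$ is irreducible. Since the gradient at $Y^1$ is nonzero, there are an index $k$ and a matrix $S\in\C^{N\times N}$ such that $D=\Lambda_k(c)\otimes S$ satisfies $u_1^HDu_1\ne0$. Thus the polynomial row vector
\[
u_1^HD\,\adj\Lambda(c,Y)
\]
does not vanish at the point $Y^1$ of the hypersurface $f(c,\cdot)=0$.

The Hermitian zeros of $f(c,\cdot)$ near $Y^2$ form a real analytic hypersurface. Its complexification is an open piece of the irreducible complex hypersurface, so these zeros are Zariski dense in it. After moving $Y^2$ slightly among them, we may therefore assume that $\sigma=u_1^HDu_2\ne0$.

Let $Y(t)$ be obtained from $Y^1\oplus Y^2$ by adding $tS$ to the $(1,2)$ block of the $k$th matrix and $tS^H$ to the $(2,1)$ block of the $k^*$th matrix. For small real $t$ we have $Y(t)\in\Omega_{2N}$. Take the Schur complement onto the span of $u_1\oplus0$ and $0\oplus u_2$. Up to a nonvanishing factor, $f(c+\delta,Y(t))$ equals
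\[
\tau_1\tau_2\,\delta^2-|\sigma|^2t^2+O(|\delta|^3+|t|^3).
\]
By Hurwitz's theorem, applied in the variable $\delta/t$, it has zeros $\delta=\pm i|\sigma|\,|\tau_1\tau_2|^{-1/2}t+o(t)$. These are nonreal for small $t\ne0$, a contradiction.

\medskip\noindent\emph{Step 3: There are finitely many sign changes.}
Put $\Sigma=\Sigma_+\cup\Sigma_-$. Suppose that $c_1<c<c_2$ are points of $\cI$ with $c\in\Sigma$ and $c_1,c_2\notin\Sigma$. Choose $N$ so large that $f(c_1,\cdot)$ and $f(c_2,\cdot)$ are irreducible and there is a regular zero $(c,Y)$ with $Y\in\Omega_N$.

All zeros of $f(c_1,\cdot)$ and $f(c_2,\cdot)$ in $\Omega_N$ are singular points of the respective hypersurfaces. They therefore lie in a real algebraic set of codimension at least two, and their complement in $\Omega_N$ is connected and dense. On this complement, the number of zeros of $f(\cdot,Y)$ in $(c_1,c_2)$ is locally constant. This follows from the argument principle on a thin rectangle, since there are no nonreal zeros. The number is $0$ at $Y=0$, but it is positive near the regular zero. This is a contradiction.

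Hence $\cI\setminus\Sigma$ is an interval or empty, and $\Sigma$ has at most two components. By Step~2, each lies in $\Sigma_+$ or in $\Sigma_-$.

\medskip\noindent\emph{Step 4: Correcting the signs.}
The real points of the smooth projective curve with function field $\E_0$ form a compact one-dimensional manifold. Up to finitely many points, it is the union of the branches $\{(\lambda,\omega(\lambda)):\lambda\in\cI\}$. Give each point of a branch the sign $-$ if $\lambda\in\Sigma_-$, and $+$ otherwise. By Step~3 this sign is locally constant outside a finite set.

There is a nonzero $\pi\in\E_0$ with these signs outside a finite set. This is a theorem of Witt~\cite{Witt}, and it can be seen as follows. Choose a $C^1$ function with the required signs that has simple zeros at the sign changes and no other zeros. The manifold is embedded in a Euclidean space by elements of $\E_0$. By the Weierstrass theorem, the function is thus a $C^1$ limit of elements of $\E_0$, and by interpolation these can be chosen to vanish at its zeros. Any sufficiently close one will do. Add to $F$ the $\lambda$-coordinates of the exceptional points and of the zeros and poles of $\pi$.

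Now let $Y\in\Omega_N$ be generic, and let $c$ be a zero of $\chi(\cdot,Y)$. It is simple, so the null space of $L_K(c,Y)$ is spanned by one vector $u$, and $\tau=u^H(JL_K)'u\ne0$. Since $\Theta$ commutes with $L_K$, we have $\Theta(c)u=\omega u$ for some $\omega$. Differentiating $JL_K\Theta=\Theta^\sharp JL_K$ gives $\omega\tau=\overline\omega\tau$, so $\omega$ is real. Thus $(c,Y)$ is a regular zero on one of the branches. Finally, $\wh L=JL_K\pi$ gives $u^H\wh L'u=\pi(c,\omega)\tau>0$.
\end{proof}

For each moving block $j$, let $\wh L_j$ be the Hermitian pencil of Proposition~\ref{prop:sign}(b). The next lemma removes the restriction to generic data.

\begin{lemma}\label{lem:poles}
There is an integer $\nu$ such that the following holds for all large $N$ and all $Y\in\Omega_N$.
\begin{enumerate}[(a)]
\item If $j$ is moving, the poles of $\wh L_j(\cdot,Y)^{-1}$ outside $F$ are real and simple, with positive semi-definite residues. If $j$ is inert, $L_j(\cdot,Y)^{-1}$ has no poles outside $F$.
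\item The poles of $\wt L(\cdot,Y)^{-1}$ and of $(\lambda I-T)^{-1}$ in $F$ have order at most $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Amitsur's theorem, generic $N\times N$ matrices generate a domain whose ring of central quotients is a division algebra. Every matrix over this algebra has rank divisible by $N$; see \cite{Ami} and \cite[Section~3.1]{HKV}. If $T(X^0)$ has order $n_*$, then $T$ is an $n_*\times n_*$ matrix over this algebra. So the generic ranks of $(T-cI)^i$ become stationary at some $i\le n_*$.

Hence, for $Y$ in a dense open subset of $\Omega_N$, the resolvent has poles of order at most $n_*$ in $F$. By \eqref{eq:Linv}, the diagonal blocks $L_j^{-1}$ of $\wt L^{-1}=PL^{-1}L_0P^{-1}$ then have pole orders in $F$ that are bounded independently of $N$.

Let $g$ be a fixed, sufficiently high power of $\prod_{c\in F}(\lambda-c)$. It is a real polynomial. For $Y$ in a dense open set and moving $j$, Proposition~\ref{prop:sign} gives
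\begin{equation}\label{eq:nev}
g(\lambda)^2\,\wh L_j(\lambda,Y)^{-1}=\text{a polynomial}+\sum_c\frac{C_c}{\lambda-c},
\qquad c\in\R,\quad C_c\succeq0,
\end{equation}
because the residue of $\wh L_j^{-1}$ at a simple zero is $uu^H/(u^H\wh L_j'u)$. For inert $j$, the matrix $g^2L_j^{-1}$ is a polynomial.

These properties pass to limits in $\Omega_N$. Indeed, take a circle enclosing $F$ and the eigenvalues of the limit. The left-hand sides converge uniformly on it. So, by Cauchy's formula, the principal parts converge outside the circle, and $\sum_cC_c$ converges. The $C_c$ are therefore bounded, as are their number and the points $c$, and we can pass to a convergent subsequence.

This proves (a) and bounds the pole orders of all $L_j^{-1}$ in $F$. Block forward substitution and the identity $(\lambda I-T)^{-1}=EL^{-1}E^T$ give (b).
\end{proof}

\subsection{Construction of the forms}

Fix a moving block. Write $K$ for its tuple and $\wh L=JL_K$ for its Hermitian pencil, with $\pi$ absorbed into $J$. For a vector $u$, let $\xi(\lambda,u)$ be the column that lists $u$ and all the vectors
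\begin{equation}\label{eq:xi}
\sum_b\big(K_{(e,a',b)}(\lambda)\otimes Y_{(e,a,b)}\big)u ,
\end{equation}
as $e$, $a$ and $a'$ vary.

\begin{lemma}\label{lem:bez}
After enlarging $F$, there is a matrix $\Xi(\mu,\lambda)$, independent of $N$ and $Y$, such that
\[
\wt u^H\,\frac{\wh L(\lambda,Y)-\wh L(\mu,Y)}{\lambda-\mu}\,u
=\xi(\mu,\wt u)^H\,\Xi(\mu,\lambda)\,\xi(\lambda,u)
\]
for real $\lambda,\mu\notin F$, Hermitian $Y$, and all $u,\wt u$. For $\lambda=\mu$ the quotient means the derivative. The entries of $\Xi$ are polynomials in $\mu,\lambda$ divided by $g_0(\mu)g_0(\lambda)$, where all zeros of $g_0$ lie in $F$.
\end{lemma}

\begin{proof}
For a block matrix $W=[W_{ab}]$ put $W\{Y_e\}=\sum_{a,b}W_{ab}\otimes Y_{(e,a,b)}$. With $W_e=[JK_{(e,a,b)}]_{a,b}$ we have
\[
\wh L=J-\sum_eW_e\{Y_e\},\qquad W_e^\sharp=W_{e^*},\qquad (W\{Y_e\})^H=W^H\{Y_{e^*}\}.
\]
The divided difference of $J$ gives a term of the required kind. For $W=W_e$, choose $W^-$ over $\K$ with $WW^-W=W$, and add its poles to $F$. Then
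\[
W(\lambda)-W(\mu)=\big[(WW^-)(\lambda)-(WW^-)(\mu)\big]W(\lambda)+W(\mu)W^-(\mu)\big[W(\lambda)-W(\mu)\big].
\]
So the divided difference of $W$ is $\Phi_1W(\lambda)+W(\mu)\Phi_2$, where $\Phi_1$ and $\Phi_2$ have entries of the stated kind.

The vector $(\Phi_1W_e(\lambda))\{Y_e\}u$ is the sum over $a,a'$ of $(\Phi_1)_{aa'}J(\lambda)$ applied to \eqref{eq:xi}. For the other term we use
\[
\wt u^H(W_e(\mu)\Phi_2)\{Y_e\}u=\big((\Phi_2^HW_{e^*}(\mu))\{Y_{e^*}\}\wt u\big)^Hu
\]
and argue in the same way.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:chain}]
Let $N$ be large and $Y\in\Omega_N$. Call a rational function of $\lambda$ \emph{tame} if it has no poles in $\C\setminus F$. Let $g$ be a power of $\prod_{c\in F}(\lambda-c)$ that is high enough to cancel all poles in $F$ in the expressions below. By Lemma~\ref{lem:poles}, the exponent can be chosen independently of $N$ and $Y$.

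\medskip\noindent\emph{The subspaces.}
Put $\zeta_v(\lambda)=Z(\lambda I-T)^{-1}v$. Then $L\zeta_v=E^Tv$ and $\zeta_{Tv}=\lambda\zeta_v-Zv$. The subspaces
\[
V_j=\{v:\ P_1\zeta_v,\dots,P_j\zeta_v\text{ are tame}\},\qquad j=0,\dots,d,
\]
are thus $T$-invariant. If $v\in V_d$, then $(\lambda I-T)^{-1}v$ is tame. By Lemma~\ref{lem:poles}(b), $V_d$ is annihilated by $q(T)$, where $q=\prod_{c\in F\cap\R}(\lambda-c)^\nu$.

Let $v\in V_{j-1}$ and $u_v=P_j\zeta_v$. The $j$th block row of $\wt LP\zeta_v=PL_0^{-1}E^Tv$ shows that $L_ju_v$ is tame. If $j$ is inert, then $u_v$ is tame, so $V_j=V_{j-1}$ and no form is needed.

If $j$ is moving, then $u_v=\wh L_j^{-1}h_v$ with $h_v$ tame. Let $R_c\succeq0$ be the residue of $\wh L_j^{-1}$ at $c\notin F$. The poles of $u_v$ outside $F$ are real and simple, with residues $u_{v,c}=R_ch_v(c)$. Expanding $\wh L_j\wh L_j^{-1}=I$ at $c$ gives $\wh L_j(c)R_c=0$ and $R_c\wh L_j'(c)R_c=R_c$. Define on $V_{j-1}$
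\begin{equation}\label{eq:form}
\langle v,w\rangle_j=\sum_{c\notin F}g(c)^2\,u_{w,c}^H\wh L_j'(c)\,u_{v,c}
=\sum_{c\notin F}g(c)^2\,h_w(c)^HR_c\,h_v(c).
\end{equation}
This form is Hermitian positive semi-definite. Its null space is $V_j$, because $\langle v,v\rangle_j=0$ holds exactly when all $u_{v,c}$ vanish. Since $u_{Tv,c}=c\,u_{v,c}$, the matrix $T$ is selfadjoint with respect to it.

\medskip\noindent\emph{Expression through records.}
For a record $z$, consider the vector $\sum_b(M_{(e,a',b)}\otimes Y_{(e,a,b)})z$. It is zero except in the rows of the product equations $z_l=X_ez_i$ with symbol $e$. There it has, in position $a'$, the $a$th part of
\[
(X_e-X_e^0\otimes I_N)z_i=z_l-(X_e^0\otimes I_N)z_i .
\]
Hence it equals $\Pi_{e,a',a}\,z$ for a constant matrix $\Pi_{e,a',a}$ that is independent of $N$ and $Y$.

Let $\Gamma(\lambda)$ be the fixed rational matrix with block rows $P_j$ and $P_jL_0^{-1}\Pi_{e,a',a}$. The vector $\zeta_v(\lambda)$ is a record for every $\lambda$. For $v\in V_{j-1}$, block triangularity therefore shows that $\Gamma\zeta_v-\xi(\lambda,u_v(\lambda))$ is tame. So the poles of $\Gamma\zeta_v$ outside $F$ are simple, with residues $\xi(c,u_{v,c})$.

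Expand the matrix polynomial
\[
g(\mu)g(\lambda)\,\Gamma^\sharp(\mu)\,\Xi(\mu,\lambda)\,\Gamma(\lambda)=\sum_{i,l=0}^\ell G_{il}\,\lambda^i\mu^l .
\]
Multiply it by $\zeta_w^\sharp(\mu)$ on the left and by $\zeta_v(\lambda)$ on the right, and integrate in both variables over a large circle. For $v,w\in V_{j-1}$ the residue theorem gives
\[
\sum_{i,l}(ZT^lw)^HG_{il}(ZT^iv)
=\sum_{c,\wt c\notin F}g(\wt c)g(c)\,\xi(\wt c,u_{w,\wt c})^H\,\Xi(\wt c,c)\,\xi(c,u_{v,c}).
\]
Apply Lemma~\ref{lem:bez} to each term. The terms with $\wt c\neq c$ vanish, because $\wh L_j(c)u_{v,c}=0$ and $u_{w,\wt c}^H\wh L_j(\wt c)=0$. The remaining terms sum to \eqref{eq:form}. Thus $\langle\cdot,\cdot\rangle_j$ has the shape \eqref{eq:record}, with coefficients $G_{il}\otimes I_N$, where the $G_{il}$ are independent of $N$ and $Y$. The block structure required of the $G_{il}$ is obtained in the last step.

\medskip\noindent\emph{The norm estimates.}
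Suppose that the formula is irreducible. If there is no moving block, take the zero form and $p=q$. Otherwise let $j$ be the only one. Then $V_{j-1}$ is the whole space and $V_j=V_d$. The upper bound in \eqref{eq:norms} follows from \eqref{eq:record}, since $\|Z\|_2$ and $\|T\|_2$ are bounded by a power of $\kappa$.

Let $\wt L_>$ be the principal submatrix of $\wt L$ formed by the blocks after $j$, and let $\wt L_{>j}$ be the part of block column $j$ below the diagonal. The blocks of $\wt L_>$ are inert, so
\[
\Psi(\lambda)=EP^{-1}\begin{bmatrix}0\\ I\\-\wt L_>^{-1}\wt L_{>j}\end{bmatrix}
\]
is tame. Forward substitution shows that $(\lambda I-T)^{-1}v-\Psi u_v$ is tame. With $p=g^2$ we obtain
\[
p(T)v=\sum_{c\notin F}g(c)^2\,\Psi(c)R_ch_v(c).
\]
By the Cauchy--Schwarz inequality, $\|p(T)v\|_2^2\le\|G\|_2\,\langle v,v\rangle_j$, where
\[
G=\sum_{c\notin F}g(c)^2\,\Psi(c)R_c\Psi(c)^H=\frac1{2\pi i}\oint g^2\,\Psi\wh L_j^{-1}\Psi^\sharp\,d\lambda .
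\]
Integrate over the circle $|\lambda|=2\|T\|_2+\rho$, with a fixed $\rho>1$ exceeding $1+|c|$ for all $c\in F$. There $\|(\lambda I-T)^{-1}\|_2\le1$, and $\wt L_>^{-1}$ and $L_j^{-1}$ are submatrices of $PL^{-1}L_0P^{-1}$. By \eqref{eq:Linv}, $\|G\|_2$ is bounded by a power of $\kappa$ whose exponent is independent of $N$ and $Y$. This gives the lower bound in \eqref{eq:norms}.

\medskip\noindent\emph{Return to the original blocks.}
Let $X\in\cD$ have size $N\bn^0$. Let $o=(o_1,\dots,o_s)$, with $o_i$ an orthogonal matrix of order $n_i^0$. The change of basis by the matrices $o_i\otimes I_N$ maps $X$ to another member of $\cD$ with the same $\kappa$, and it transforms records in the same way. Pull back the forms and subspaces constructed for that member. This gives forms $\langle\cdot,\cdot\rangle_j^o$ and subspaces $V_j^o$ for $X$ with all the properties proved above. Their coefficients are $\wh o^{\,T}G_{il}\wh o$, where the block diagonal matrix $\wh o$ acts as $o_i$ on each variable of type $i$.

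Average the forms over $o$ with respect to Haar measure, and replace $V_j$ by $\bigcap_oV_j^o$. On $\bigcap_oV_{j-1}^o$ all the forms being averaged are positive semi-definite, and they depend continuously on $o$. So the average has null space $\bigcap_oV_j^o$ there. Selfadjointness and \eqref{eq:norms} are preserved.

The averaged coefficients commute with every $\wh o$. The spaces $\C^{n_i^0}$ are irreducible and pairwise inequivalent representations of the product of the orthogonal groups. By Schur's lemma, the blocks of the averaged coefficients are multiples of the identity, and they vanish between different types. Thus we have obtained record forms. If the formula is real, we also average with the complex conjugate forms.

A record form for a direct sum of data is the orthogonal sum of the forms for the summands. So all conclusions pass from \eqref{eq:pad} to its summand $X$, on intersecting the subspaces with the corresponding coordinate subspace. The value of $\kappa$ for \eqref{eq:pad} exceeds $\kappa(X)$ by at most a constant, which only changes $\gamma$. This completes both proofs.
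\end{proof}

\section{Examples}\label{sec:examples}

We begin with the preconditioners \eqref{eq:bp}. With unconstrained blocks, the entries of
\[
\lambda\cP_{\alpha,\beta}-\cS=\begin{bmatrix}\lambda A_0-A&-B^T\\(\alpha\lambda-1)B&\lambda\beta S_0+C\end{bmatrix}
\]
are linearly independent over $\K$. Its determinant is therefore irreducible over $\K$, and Theorem~\ref{thm:main} applies. In this case the proof also shows what a semi-definite symmetrizer looks like. Products of the following kind were considered in \cite{SW}, and they turn out to be always sufficient.

\begin{corollary}\label{cor:bp}
Let $\cD$ be a problem class for the blocks $A,B,C,A_0,S_0$ on which $A_0$ and $S_0$ are nonsingular. If $\cS_{\alpha,\beta}$ has only real eigenvalues on $\cD$, then there is a nonzero real polynomial $\phi$ such that $\cH_{\alpha,\beta}\,\phi(\cS_{\alpha,\beta})\succeq0$ on $\cD$.
\end{corollary}

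\begin{proof}
Use the coordinates of Section~\ref{sec:reduction} for $L=\lambda\cP_{\alpha,\beta}-\cS$, and write $L=L_0L_K$. The $K_k$ span all matrices, so $\E=\K$. With $\Delta=\diag((1-\alpha\lambda)I,I)$, the pencil $\Delta L$ is Hermitian. We may thus take $J=\Delta L_0$ in Proposition~\ref{prop:sign}. The resulting $\pi$ lies in $\R(\lambda)$, and after multiplication by the square of its denominator it is a polynomial.

For an eigenvector $v=(x,y)$ with real eigenvalue $c$ we have $B^Hy=(cA_0-A)x$. Hence
\[
v^H(\Delta L)'(c)\,v=(1-\alpha c)\,x^HA_0x+\alpha\,y^HBx+\beta\,y^HS_0y=\beta\,v^H\cH_{\alpha,\beta}v .
\]
For no fixed $c$ does $\det L(c,\cdot)$ vanish identically. So for large $N$ and generic $Y\in\Omega_N$, all eigenvalues are simple and lie outside $F$. The eigenvectors are $\cH_{\alpha,\beta}$-orthogonal, and Proposition~\ref{prop:sign} gives $\beta\cH_{\alpha,\beta}\pi(\cS_{\alpha,\beta})\succ0$. Continuity and \eqref{eq:pad} give the claim with $\phi=\beta\pi$.
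\end{proof}

\begin{example}
For the BP$^-$ matrix $T=\cS_{1,1}$, with $A_0,S_0\succ0$ and $C\succeq0$, one can take $\phi(\lambda)=1-\lambda$. To see this, let $v=(x,y)$ and $Tv=(x_1,y_1)$. Then
\[
(A_0-A)x=A_0(x-x_1)+B^Ty,\qquad S_0y_1=B(x-x_1)-Cy,
\]
and therefore
\begin{equation}\label{eq:bpm}
v^H\cH_{1,1}(I-T)v=(x-x_1)^HA_0(x-x_1)+y^H(S_0+C)y .
\end{equation}
This form is positive semi-definite with null space $\ker(I-T)$. No relation between $A_0$ and $A$ is needed, and $A$ may be singular or indefinite.

Applied to $Tv$ instead of $v$, the right-hand side of \eqref{eq:bpm} involves only vectors in the records of $v$ and $Tv$, so it gives a record form. If $\cS$ is nonsingular, MINRES in this form needs one solve with each of $A_0$ and $S_0$ per step. The final correction is $\wt x_k=x_k+r_k$. This supplies the method left open in \cite{GLR}. The form is closely related to the inner product in \cite{Krz} for the transposed preconditioner, whose matrix is $\diag(A_0,S_0+C)$.
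\end{example}

\begin{example}
Semi-definiteness cannot be avoided in Theorem~\ref{thm:main}. Let $C=0$, $A,A_0\succ0$ and $n>m$, and let $B$ have full rank. For the constraint preconditioner~\cite{KGW},
\[
\cP=\begin{bmatrix}A_0&B^T\\B&0\end{bmatrix},\qquad T=I+\cP^{-1}(\cS-\cP),
\]
we have
\[
\det(\lambda\cP-\cS)=(\lambda-1)^{2m}\det\begin{bmatrix}\lambda A_0-A&B^T\\B&0\end{bmatrix}.
\]
The last determinant is irreducible over $\K$, since its pattern is fully indecomposable. So the formula is irreducible. The eigenvalues are real, but $T$ has nontrivial Jordan blocks at $1$ whenever $A-A_0$ is nonsingular. Then no inner product makes $T$ selfadjoint.

Let $\wh x(v)\in\ker B$ be the first block of $(T-I)v$. The record form $\langle v,w\rangle_*=\wh x(w)^HA_0\wh x(v)$ satisfies $\langle Tv,w\rangle_*=\wh x(w)^HA\wh x(v)$, and its null space is annihilated by $(T-I)^2$. It is the form underlying the projected conjugate gradient method~\cite{GHN}.
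\end{example}

\begin{example}
Irreducibility cannot be omitted from Theorem~\ref{thm:main}. On the class $A,C\succ0$, with $B$ and the sizes arbitrary, the matrix
\[
T=\begin{bmatrix}A&B^T\\0&-C\end{bmatrix}
\]
is always diagonalizable with real eigenvalues. Suppose that a record form of its obvious formula, with matrix $H$, satisfies Theorem~\ref{thm:main}(ii). For scalar blocks $a,b,c$, the entries of $H$ are polynomials in $a,b,c$, and $H_{11}=h(a)$ when $b=0$. Selfadjointness gives $bH_{11}=(a+c)H_{12}$. Differentiating at $b=0$ shows that $a+c$ divides $h(a)$, so $h=0$. Then for $b=0$ the eigenvector $(1,0)$ has seminorm zero, which forces $q(a)=0$ for all $a>0$. This is impossible.

Theorem~\ref{thm:chain} holds with $r=2$. The two forms are the Euclidean inner products of the second and of the first blocks, which corresponds to block back substitution.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

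For an irreducible block formula on a problem class, a proof that the eigenvalues are real is also a proof that a Bramble--Pasciak-like method exists, with a form that may be degenerate at finitely many fixed eigenvalues. The form needs no eigenvectors and no operations with the blocks beyond evaluations of the formula. The underlying reason is that the class contains direct sums together with their small perturbations. If two members had opposite sign characteristics at the same eigenvalue of the same irreducible component, coupling them would produce nonreal eigenvalues.

The results have three limitations. They concern open classes closed under direct sums, and say nothing about a single matrix whose eigenvalues happen to be real. The length $\ell$ of the form, the polynomials $p$ and $q$, and the exponent $\gamma$ depend on the formula and the class. We have given no bounds for them, and finding the form requires the finitely many signs in Proposition~\ref{prop:sign}. Finally, the analysis assumes exact arithmetic. The behavior in finite precision, particularly for eigenvalues near the zeros of $p$, remains to be studied.

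\end{document}
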